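\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{The Large-Coalition Capacity of Fingerprinting\\
with Minimum Distance Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest rate of a randomized fingerprinting code that
resists $t$ pirates under the marking assumption when the decoder must
accuse the user closest to the forgery in Hamming distance. Lin,
Shahmohammadi and El Gamal observed that this decoder fails for
$t\ge3$ on uniform and linear binary ensembles. We show that, over all
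binary codes, its capacity is $(4W(1/e)+o(1))/(t^2\ln t)$ nats as
$t\to\infty$, where $W$ is the Lambert function and
$4W(1/e)\approx1.114$. We then consider $q$-ary codes, with the
pirates restricted to symbols that they hold. For
$\ln t\,(\ln\ln t)^4\le q=o(t)$, the capacity is
$(2c_0+o(1))\,q/(t^2\ln^2(t/q))$ nats, where
$c_0=\max_{x>0}x^2/(e^x-1)\approx0.648$. Smaller alphabets improve on
the binary capacity by a factor of at most $O((\ln\ln t)^4)$. Both
converses hold for arbitrary codes. They come from an unfair attack in
which one pirate contributes just enough to be the closest, so that
the decoder has to identify the pirate whose fingerprint has barely
been used.
\end{abstract}

\section{Introduction}
A fingerprinting code gives each licensed user a differently marked
copy of the same data. A coalition of $t$ \emph{pirates} may compare
its copies and, under the \emph{marking assumption} of Boneh and Shaw
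\cite{BS}, alter the positions in which they differ. The distributor
must then name one pirate. Perhaps the simplest rule is \emph{minimum
distance} (MD) decoding, which names the user whose fingerprint is
closest to the forgery. Lin, Shahmohammadi and El Gamal \cite{LSE}
showed that this rule achieves $0.188$ bits per symbol against two
pirates. For $t\ge3$ they reported a zero rate, because the modulo-2
sum of three fingerprints defeats the decoder. That argument applies
to their uniform and linear ensembles. The present paper asks what MD
decoding can achieve when the code is chosen freely.

With an unrestricted decoder, Tardos \cite{Tardos} obtained binary
codes of rate $\Theta(t^{-2})$. He gave each position a secret bias
and weighted the position according to that bias during decoding. The
information theoretic study of the problem \cite{ABD,AT,HM} led to the
rate $(1+o(1))/(2t^2)$ nats, and to $(q-1+o(1))/(2t^2)$ nats for a
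fixed alphabet size $q$ \cite{BoS}. For the unweighted Hamming
distance, the classical results use large alphabets. Chor, Fiat and
Naor \cite{CFN} gave a randomized scheme of rate $\Theta(1/t)$ with
$q=\Theta(t)$. If no error is allowed and $t\ge3$, a positive rate is
possible exactly when $q\ge t^2-\lfloor t/2\rfloor$ \cite{Chen}.

The closest work on the binary alphabet is that of Peter, Tsfadia and
Ullman \cite[Lemma 2.4]{PTU}. They choose biases with uniformly
distributed log-odds, and prove that the total unweighted correlation
between the forgery and the pirates is $\Omega(1/\ln t)$ per position.
This correlation ranks the users in the same order as the Hamming
distance, and a Bernstein bound turns their lemma into an MD rate of
order $1/(t^2\ln t)$. Thus the positivity of the binary MD capacity is
implicit in their work. We know of no published converse that
separates MD decoding from unrestricted decoding over all codes, and
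of no determination of its asymptotic capacity on any alphabet.

We determine this capacity, including the leading constant, in two
regimes. For binary codes it is asymptotic to
$4W(1/e)/(t^2\ln t)$ nats, or about $1.607/(t^2\ln t)$ bits. For
$q$-ary codes with $\ln t\,(\ln\ln t)^4\le q=o(t)$, and pirates who
must output one of their own symbols in each position, it is
asymptotic to $2c_0\,q/(t^2\ln^2(t/q))$ nats, with
$2c_0\approx1.295$. In this model, enlarging the alphabet therefore
gains very little until $q$ is about $\ln t$.

The main new ingredient is the converse. MD decoding is a mismatched
rule, and a mutual information bound for an attack that treats the
pirates symmetrically does not detect the mismatch. We let $t-1$
pirates prepare the forgery and perturb it slightly towards the last
pirate, the \emph{scapegoat}, until he is the closest member of the
coalition. An MD decoder can then be correct only by naming him, and
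Fano's inequality applies to the weak channel from his fingerprint to
the forgery. Unequal contributions were used earlier by Schaathun
\cite{Sch} to break a particular scheme. Here they bound the rate of
every code. To meet the bound we construct two ensembles of biased
random codes.

Section~\ref{sec:not} fixes the model, and Section~\ref{sec:gen}
develops general lower and upper bounds. These are evaluated for the
binary alphabet in Section~\ref{sec:bin} and for larger alphabets in
Section~\ref{sec:q}. Section~\ref{sec:con} lists the remaining
questions. Three technical steps are proved in the appendices.

\section{Notations and Problem Statement}\label{sec:not}
Logarithms are natural and rates are in nats per symbol, unless bits
are mentioned. We write $H$, $I$ and $D$ for entropy, mutual
information and divergence. The \emph{count vector} $\kk=(k_a)$ of a
list of symbols records how often each symbol $a$ occurs, and $\ee_a$
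is the $a$th unit vector. If a random variable $\xi$ takes values in
an interval of length $c$, then
\begin{equation}\label{eq:mgf}
\ln\E e^{s(\xi-\E\xi)}\le\tfrac12s^2e^{cs}\Var\xi\qquad(s\ge0),
\end{equation}
because $e^x\le1+x+\frac12x^2e^{|x|}$.

We use the model of \cite{ABD,LSE}. A randomized code assigns words of
length $n$ over an alphabet $\mathcal Q$ of size $q$ to $M$ users. The
assignment depends on a secret key whose distribution is public. A
coalition holding $\mathbf x_1,\dots,\mathbf x_t$ may use any
randomized strategy to produce a word $\mathbf y$ with
\begin{equation}\label{eq:mark}
y_j\in\{x_{1j},\dots,x_{tj}\},\qquad j=1,\dots,n.
\end{equation}
For $q=2$ this is the marking assumption. For $q>2$ it is the usual
restricted digit version of that assumption. The MD decoder knows the
key and outputs a user whose word is closest to $\mathbf y$ in Hamming
distance. Our results hold for every way of breaking ties. The
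probability of misidentification is
\[
\overline P_m=\binom Mt^{-1}\sum_{|U|=t}\ \max_{\text{strategies of }U}
\Pr(\text{the output is not in }U).
\]

\begin{definition}
A rate $R$ is \emph{MD-achievable} if there is a sequence of
randomized codes with $n\to\infty$, $M\ge e^{nR}$ and
$\overline P_m\to0$. The \emph{MD capacity} $C(t,q)$ is the supremum
of these rates.
\end{definition}

The limit $n\to\infty$ is always taken first, with $t$ and $q$ fixed.
A \emph{memoryless attack} applies a channel $V(y|x_1,\dots,x_t)$
satisfying (\ref{eq:mark}) independently in each position. It is
\emph{fair} if $V$ depends on its inputs only through their count
vector.

\section{General Bounds under the Marking Assumption}\label{sec:gen}
Our lower bound combines the secret biases of \cite{Tardos} with cost
constrained random coding, a standard method in mismatched decoding
\cite{GLT}. Let $P$ be a random probability vector on $\mathcal Q$,
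let $s>0$, and let $h(p,a)$ be a bounded measurable function with
$\sum_ap_ah(p,a)=0$. Define
\[
\Lambda(p,y)=\ln\E_{Z\sim p}\exp\big\{s\big(\one[Z=y]-p_y-h(p,Z)\big)\big\}.
\]

\begin{proposition}\label{prop:ach}
Let $\KK$ be the count vector of $t$ symbols drawn independently from
$P$, and let $Y$ be the output of a fair memoryless attack $V$ on
these symbols. Then
\begin{equation}\label{eq:ach}
C(t,q)\ge R^*:=\min_V\E\big[s(K_Y/t-P_Y)-\Lambda(P,Y)\big].
\end{equation}
For $0<R<R^*$, the same codes work against every coalition of at most
$t$ users, and against strategies with memory.
\end{proposition}

\begin{IEEEproof}
\textbf{Encoder:} Draw independent copies $P_1,\dots,P_n$ of $P$.
Given them, draw the users' words independently from $\prod_jP_j$
conditioned on $|\sum_jh(P_j,x_j)|\le n^{2/3}$. By Hoeffding's
inequality this condition has probability $1-o(1)$, uniformly in the
biases. The codebook is the key.

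\textbf{Analysis:} Fix a coalition of size $t$ and a strategy. Let
$\KK_j$ be the coalition's count vector in position $j$, and put
\[
\psi(p,\kk,y)=s(k_y/t-p_y)-\Lambda(p,y),\qquad
\bar\psi(\kk,y)=\E[\psi(P,\kk,y)\mid\KK=\kk].
\]
These functions are bounded, and
$R^*=\E\min_{y:K_y\ge1}\bar\psi(\KK,y)$. Removing the conditioning
from the $t$ pirate words changes their joint law with the biases by
$o(1)$ in total variation. After its removal, the $\KK_j$ are i.i.d.
Moreover, given the pirate words and $\mathbf y$, the $P_j$ are
independent, each with its posterior law given $\KK_j$. Two
applications of Hoeffding's inequality now give
\begin{equation}\label{eq:psi}
\sum_j\psi(P_j,\KK_j,y_j)\ge\sum_j\bar\psi(\KK_j,y_j)-n^{2/3}
\ge nR^*-2n^{2/3}
\end{equation}
with probability $1-o(1)$, uniformly in the strategy.

Given the biases, an innocent word $\mathbf z$ is independent of the
pirate words and of $\mathbf y$. If it is at least as close to
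$\mathbf y$ as every pirate, then
$\sum_j\one[z_j=y_j]\ge\sum_jK_{j,y_j}/t$. By the constraint on
$\mathbf z$ and Chernoff's bound, this has conditional probability at
most
\[
2\exp\Big\{sn^{2/3}-\sum_j\psi(P_j,\KK_j,y_j)\Big\}.
\]
For $R<R^*$, (\ref{eq:psi}) and the union bound show that all closest
users belong to the coalition with probability $1-o(1)$. For a smaller
coalition, apply this conclusion twice, padding the coalition with two
disjoint sets of idle users.
\end{IEEEproof}

We turn to the upper bound, which assumes nothing about the structure
of the code.

\begin{proposition}\label{prop:conv}
Let $t\ge2$ and let $R>0$ be MD-achievable. There is an exchangeable
law $\mu$ of $(X_1,\dots,X_t)\in\mathcal Q^t$ such that
$R\le H(X_1|X_2)$, and such that
\begin{equation}\label{eq:conv}
R\le I(X_1;Y\mid X_2,\dots,X_t)
\end{equation}
for every memoryless attack with $\Pr(Y=X_1)>\Pr(Y=X_i)$ for all
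$i\ge2$.
\end{proposition}

\begin{IEEEproof}
In Appendix~\ref{app:reg} we fix a key and a set $\mathcal S$ of at
least $e^{nR-o(n)}$ users for each code in the sequence. They have the
following properties when the pirates $U_1,\dots,U_t$ are drawn
independently and uniformly from $\mathcal S$.
\begin{enumerate}
\item For every fixed memoryless attack with rational transition
probabilities, the decoder outputs a pirate with probability $1-o(1)$.
\item For every memoryless attack, the fraction of positions in which
a given pirate agrees with the forgery has variance $o(1)$.
\end{enumerate}
Let $\mu_n$ be the law of the pirates' symbols in a uniformly random
position. It is exchangeable, and along a subsequence it converges to
a law $\mu$.

Take a rational attack that satisfies the strict inequalities under
$\mu$. By 2), pirate $U_1$ is strictly closer to $\mathbf Y$ than the
other pirates with probability $1-o(1)$. By 1), the MD decoder
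therefore outputs $U_1$ with probability $1-o(1)$. Fano's inequality
and the independence of the $U_i$ give
\begin{align*}
nR-o(n)&\le I(U_1;\mathbf Y)\le I(U_1;\mathbf Y\mid U_2,\dots,U_t)\\
&\le\sum_j\big[H(Y_j|X_{2j},\dots,X_{tj})-H(Y_j|X_{1j},\dots,X_{tj})\big]\\
&\le nI_{\mu_n}(X_1;Y\mid X_2,\dots,X_t).
\end{align*}
The last step holds because the first entropy is concave, and the
second is linear, in the input law. This proves (\ref{eq:conv}) for
rational attacks, and continuity gives the general case.

Finally, take the attack $Y=X_1$. The forgery is independent of
$U_2,\dots,U_t$, so the decoder outputs one of them with probability
at most $t/|\mathcal S|$. It again outputs $U_1$ with probability
$1-o(1)$, and the same calculation gives $R\le H(X_1|X_2)$.
\end{IEEEproof}

We next put this bound in a form suited to large $t$. Let
$\boldsymbol\kappa$ be the count vector of $X_2,\dots,X_t$. A
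\emph{base attack} $g$ assigns to each $\boldsymbol\kappa$ a
distribution $g(\cdot|\boldsymbol\kappa)$ on the symbols that occur in
$\boldsymbol\kappa$. Define
\[
\phi(y)=\one[y=X_1]-\frac{\kappa_y}{t-1},\qquad
A(g)=-\E_\mu\E_g\phi,\qquad B(g)=\E_\mu\Var_g\phi,
\]
where the inner mean and variance are over
$y\sim g(\cdot|\boldsymbol\kappa)$. Thus $A(g)$ is the amount by which
the scapegoat trails the other pirates in agreement with the forgery.
The function $A$ is affine in $g$, and $B$ is concave and nonnegative.

\begin{lemma}\label{lem:quad}
Let $t$ exceed an absolute constant, let $q\le t$, and let $R$ and
$\mu$ be as in Proposition~\ref{prop:conv}. Suppose that a base attack
$g$ and numbers $\beta\ge0$ and $0\le\sigma\le1/12$ satisfy
$A(g)\le2\beta+t^{-7}$ and $\sigma B(g)\ge\beta$. Then
\[
R\le2e^{24\sigma}\sigma\beta+t^{-5/2}.
\]
\end{lemma}

\begin{IEEEproof}
If $\Pr(X_1\ne X_2)<t^{-3}$, Fano's inequality gives
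$R\le H(X_1|X_2)=O(t^{-3}\ln t)$, and we are done. Assume the
contrary.

Let $g^s(y)$ be proportional to $g(y|\boldsymbol\kappa)e^{s\phi(y)}$,
with $s=2e^{8\sigma}\beta/B(g)\le4\sigma$. Take $s=0$ if $\beta=0$.
Since $|\phi|\le1$, for $0\le v\le s$ the distribution $g^v$ lies
between $e^{-8\sigma}g$ and $e^{8\sigma}g$. The variances of $\phi$
obey the same bounds, as $\Var\phi=\min_c\E(\phi-c)^2$. Hence
\begin{align*}
\E_\mu\E_{g^s}\phi&=-A(g)+\E_\mu\int_0^s\Var_{g^v}\phi\,dv
\ge-A(g)+2\beta\ge-t^{-7},\\
\E_\mu D(g^s\|g)&=\E_\mu\int_0^sv\Var_{g^v}\phi\,dv
\le\tfrac12s^2e^{8\sigma}B(g)\le2e^{24\sigma}\sigma\beta.
\end{align*}
Let the pirates output $X_1$ with probability $t^{-3}$, and otherwise
sample from $g^s$. This satisfies (\ref{eq:mark}). By symmetry, for
each $i\ge2$,
\[
\Pr(Y=X_1)-\Pr(Y=X_i)=\E\phi(Y)\ge t^{-3}\Pr(X_1\ne X_2)-t^{-7}>0.
\]
So (\ref{eq:conv}) applies. Mutual information is convex in the
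channel, and $g$ does not depend on $X_1$. Therefore
$R\le\E_\mu D(g^s\|g)+t^{-3}\ln q$.
\end{IEEEproof}

The law $\mu$ is unknown, so we will bound $A$ in terms of $B$
separately for each count vector $\kk$ of all $t$ symbols. Write
$A_\kk$ and $B_\kk$ for the corresponding conditional expectations. By
exchangeability, $X_1=a$ with conditional probability $k_a/t$, so
neither quantity depends on $\mu$. Given $X_1=a$, we have
$-\E_g\phi=\sum_{b\ne a}k_b[g(b|\kk-\ee_a)-g(a|\kk-\ee_a)]/(t-1)$.
Consequently
\begin{equation}\label{eq:Ak}
A_\kk=\frac1{t(t-1)}\sum_{a\ne b}k_ak_b
\big[g(a|\kk-\ee_b)-g(a|\kk-\ee_a)\big],
\end{equation}
where the sum is over ordered pairs of symbols that occur in $\kk$.

\section{The Binary Alphabet}\label{sec:bin}
The function $u/(1+e^u)$, $u\ge0$, is largest where
$(u-1)e^{u-1}=1/e$. Its maximum is therefore $W(1/e)=0.27846\ldots$,
attained at $u=1+W(1/e)$.

\begin{theorem}\label{thm:bin}
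As $t\to\infty$,
\[
C(t,2)=\frac{4W(1/e)+o(1)}{t^2\ln t}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\mathcal Q=\{0,1\}$ and write $\hat y=2y-1$. We identify a bias
with the probability $p$ of a one, and a count vector with its number
of ones.

\textbf{Encoder:} Put $u=1+W(1/e)$, $\tau=1/(t\ln t)$ and
\[
w(p)=\cosh^2\!\big(u(p-\tfrac12)\big),\qquad
c(p)=\tanh\!\big(u(p-\tfrac12)\big).
\]
Use Proposition~\ref{prop:ach} with $s=2u/t$ and $h(p,z)=c(p)(z-p)$.
The bias has density $w(p)/(Np(1-p))$ on $[\tau,1-\tau]$, with
normalizing constant
\[
N=2w(0)\ln(1/\tau)+O(1)=(2+o(1))\cosh^2(u/2)\ln t.
\]

\textbf{Achievability:} Fix a fair attack and let
$G(p)=\E[\hat Y|p]$. Differentiating the binomial probabilities gives
\[
\E[\hat Y(K/t-p)\mid p]=p(1-p)G'(p)/t.
\]
Also $\one[Z=y]-\Pr(Z=y)=\hat y(Z-p)$, so (\ref{eq:mgf}) gives
$\Lambda(p,y)\le\frac12s^2e^{2s}p(1-p)(\hat y-c(p))^2$. The
expectation in (\ref{eq:ach}) is thus at least
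\begin{equation}\label{eq:int}
\frac1{Nt^2}\left\{\int_\tau^{1-\tau}
w\,\big[2uG'-2u^2(1-2cG+c^2)\big]\,dp-O(1/t)\right\}.
\end{equation}
Since $w'=2ucw$, the integrand equals
\[
2u(wG)'-2u^2\cosh\!\big(2u(p-\tfrac12)\big).
\]
The marking assumption forces $G(\tau)\le-1+2t\tau$ and
$G(1-\tau)\ge1-2t\tau$. Uniformly over attacks, the integral is
therefore
\[
4u\cosh^2(u/2)-2u\sinh u+o(1)=2u(1+e^{-u})+o(1).
\]
It follows that (\ref{eq:int}) equals
$(4u/(1+e^u)+o(1))/(t^2\ln t)$, as required.

\textbf{Converse:} Let $R>0$ be MD-achievable, with $\mu$ as in
Proposition~\ref{prop:conv}. A base attack is described by the mean
$G_i$ of $\hat Y$ when the other pirates hold $i$ ones. Here $G_0=-1$
and $G_{t-1}=1$. Both $A_k$ and $B_k$ vanish for $k\in\{0,t\}$. For
the other $k$, put $\omega_k=k(t-k)/(t(t-1))$. From (\ref{eq:Ak}) and
$\phi(y)=\hat y\,(X_1-i/(t-1))$ we obtain
\begin{align*}
A_k&=\omega_k(G_k-G_{k-1}),\\
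B_k&=\omega_k\frac{(t-k)(1-G_{k-1}^2)+k(1-G_k^2)}{t-1}
\ge\omega_k\min\{1-G_{k-1}^2,\,1-G_k^2\}.
\end{align*}

Let $m=\lceil t/\ln^2t\rceil$ and $\ell_i=\sum_{j=1}^i1/j$. Now let
$u$ range over $[0,8\ln t]$, and define the base attack $g_u$ by
\[
G_i=\begin{cases}
\tanh\!\big(u(\frac i{t-1}-\frac12)\big),&m\le i\le t-1-m,\\
-1+(1+G_m)\ell_i/\ell_m,&0\le i<m,\\
-G_{t-1-i},&t-1-m<i\le t-1.
\end{cases}
\]
For $1\le k\le m$ we have $\omega_k\le k/t$, and so
\[
A_k\le\beta(u):=\frac{1+G_m}{t\ell_m}
=\frac{2+o(1)}{(1+e^u)\,t\ln t}.
\]
The error term is uniform in $u$, because $um/t=O(1/\ln t)$. The same
bound holds for $k\ge t-m$ by symmetry. For $m<k<t-m$ we use the mean
value theorem. The derivative of $\tanh$ is $1-\tanh^2$, whose
logarithm is $2$-Lipschitz. Thus
\[
A_k\le\sigma(u)B_k,\qquad\sigma(u):=\frac u{t-1}e^{2u/(t-1)}.
\]
Averaging over $k$ gives $A(g_u)\le\beta(u)+\sigma(u)B(g_u)$.

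If $\sigma(u)B(g_u)=\beta(u)$ for some $u$, then Lemma~\ref{lem:quad}
gives
\[
R\le(2+o(1))\sigma(u)\beta(u)+t^{-5/2}
\le\frac{4W(1/e)+o(1)}{t^2\ln t}.
\]
Otherwise $\sigma(u)B(g_u)<\beta(u)$ throughout the interval, by
continuity and $\sigma(0)=0$. At $u=8\ln t$ we then have
$A(g_u)\le2\beta(u)\le t^{-7}$. Lemma~\ref{lem:quad} with
$\beta=\sigma=0$ gives $R\le t^{-5/2}$, which is smaller still.
\end{IEEEproof}

Intuitively, the marking assumption makes the pirates move their mean
output from $-1$ to $1$ as their count of ones grows, and each
increase brings them closer to the forgery. They can spread the
increase over about $\ln t$ scales of nearly unanimous positions. The
distributor must supply positions at all of these scales. A weighted
decoder would amplify such positions, whereas the MD decoder cannot.
The constant comes from the remaining positions, where the same
hyperbolic tangent appears in the code and in the attack.

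The codes of Proposition~\ref{prop:ach} also resist smaller
coalitions, so Theorem~\ref{thm:bin} implies $C(t,2)>0$ for every $t$.
For $t=3$, the case of the modulo-2 attack in \cite{LSE}, we can give
a number. Following the use of Gauss--Legendre biases by Nuida
\emph{et al.} \cite{Nuida}, let the bias be $p_0=(1-1/\sqrt3)/2$ or
$1-p_0$ with equal probability, and take $h=0$. Two-point quadrature
is exact for the quadratic $G'$. Hence
$\E[\hat Y(K/3-P)]=\frac1{18}\int_0^1G'=\frac19$ for every fair
attack. Since $\sinh(x)/x$ increases for $x>0$, we also have
$\Lambda\le\ln(1-p_0+p_0e^s)-sp_0$. Optimizing $s$ gives the Bernoulli
divergence
\[
C(3,2)\ge D(p_0+\tfrac19\,\|\,p_0)\approx0.048\text{ bits}.
\]

\section{Larger Alphabets}\label{sec:q}
We now let the alphabet grow with the coalition. Let
$c_0=\max_{x>0}x^2/(e^x-1)=0.6476\ldots$, attained at
$x_0=1.5936\ldots$

\begin{theorem}\label{thm:q}
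Suppose that $t\to\infty$ and $\ln t\,(\ln\ln t)^4\le q=o(t)$. Under
(\ref{eq:mark}),
\[
C(t,q)=(2c_0+o(1))\frac q{t^2\ln^2(t/q)}.
\]
\end{theorem}

\begin{IEEEproof}
Put $L=\ln(t/q)$, so that $L\to\infty$. By considering $q\le\ln^2t$
and $q>\ln^2t$ separately, we see that
\begin{equation}\label{eq:range}
\ln^3q=o(q/\ln t).
\end{equation}

\textbf{Encoder:} Let $\alpha=x_0/L$ and $\tau=q/(tL^4)$. Draw
independent weights $\gamma_a$, $a\in\mathcal Q$, with density
\[
\rho(\gamma)=N^{-1}\gamma^{-1-\alpha}e^{-\gamma},\qquad\gamma\ge\tau,
\]
and set $P_a=\gamma_a/\sum_b\gamma_b$. This is a finite truncation of
the generalized gamma intensity used to construct the Pitman--Yor
distribution \cite{PY}. We use Proposition~\ref{prop:ach} with this
$P$ and $h=0$. Since $\tau^{-\alpha}\to e^{x_0}$,
\[
N=(1+o(1))\frac{e^{x_0}-1}\alpha,\qquad
\E\gamma_a=\frac{1+o(1)}N,\qquad\E\gamma_a^2=\frac{1+o(1)}N.
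\]

\textbf{Achievability:} Fix $0<\eta<1/2$ and put
$\theta=(1-\eta)q\E\gamma_a=\Theta(q/L)$. Let $\varepsilon$ be the
probability that $q-1$ given weights have sum less than $\theta$.
Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$\varepsilon\le\exp(-\Omega(\eta^2q/L))$. By (\ref{eq:range}),
$q\varepsilon\to0$, and hence $\theta\varepsilon=o(\alpha)$.

Fix a fair attack and let $G_a=\Pr(Y=a\mid\boldsymbol\gamma)$. The
multinomial law satisfies
$\gamma_a\,\partial_{\gamma_a}\ln\Pr(\kk|\boldsymbol\gamma)=k_a-tP_a$.
Also $-(\gamma\rho)'=(\alpha+\gamma)\rho$. Integration by parts gives
\begin{equation}\label{eq:parts}
t\,\E[K_Y/t-P_Y]=\sum_a\E[\gamma_a\,\partial_{\gamma_a}G_a]
=\alpha+\E\gamma_Y-\Delta,
\end{equation}
where $\Delta=\tau\rho(\tau)\sum_a\E[G_a\mid\gamma_a=\tau]$.
Appendix~\ref{app:bdry} shows that $\Delta=o(\alpha)$, uniformly over
attacks.

Choose $s$ with $se^s=2\theta/t$, so that $s=(2+o(1))\theta/t$. By
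(\ref{eq:mgf}), $\Lambda(P,Y)\le s\theta P_Y/t$. Furthermore
$\gamma_Y\ge\theta P_Y$ except with probability at most $\varepsilon$.
The expectation in (\ref{eq:ach}) is therefore at least
\[
\frac st(\alpha-\Delta-\theta\varepsilon)
=(2+o(1))\frac{\alpha\theta}{t^2}
=(1-\eta)(2c_0+o(1))\frac q{t^2L^2}.
\]
Since $\eta$ is arbitrary, the lower bound follows.

\textbf{Converse:} Let $R>0$ be MD-achievable, with $\mu$ as in
Proposition~\ref{prop:conv}. We use base attacks of the form
\begin{equation}\label{eq:power}
g(a|\boldsymbol\kappa)=\frac{f(\kappa_a)}{\sum_bf(\kappa_b)},\qquad
f(i)=\big((1+i)^\alpha-1\big)e^{\lambda i/t},
\end{equation}
where $\alpha$ is now a free parameter. Put
$\alpha_1=\ln(1+q)/\ln t\le1$ and $L'=L-\ln L$. For
$t^{-7}\le\alpha\le\alpha_1$, let $g_\alpha$ be the attack with
$\lambda=\ln^2(q/\alpha)$. Let $g_\circ$ be the attack with
$\alpha=\alpha_1$ and $\lambda=0$. Appendix~\ref{app:power} proves
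that
\begin{equation}\label{eq:AB}
A(g_\circ)\le\frac{4\alpha_1}{t-1},\qquad
A(g_\alpha)\le\beta(\alpha)+\sigma(\alpha)B(g_\alpha),
\end{equation}
where, for some positive $\delta=o(1)$ independent of $\alpha$ and
$\mu$,
\[
\beta(\alpha)=(1+\delta)\frac\alpha t,\qquad
\sigma(\alpha)=\frac{1+\delta}t
\left(\frac{\alpha q}{e^{\alpha L'}-1}+65\lambda\right).
\]
The first term in the last parentheses is at most $q/L'$, and
$\lambda\le64\ln^2t$. So $\sigma(\alpha)=o(1)$ uniformly. The function
$\alpha\ln^2(q/\alpha)$ increases on our interval, and
$1/\alpha_1\le q$. Thus $\alpha\lambda=O(\ln^3q/\ln t)$, which is
$o(q/L^2)$ by (\ref{eq:range}). Uniformly in $\alpha$, we obtain
\begin{equation}\label{eq:prod}
\sigma(\alpha)\beta(\alpha)=
\left(\frac{x^2}{e^x-1}+o(1)\right)\frac q{t^2L^2},\qquad x=\alpha L'.
\end{equation}

By continuity in $\alpha$, one of three cases occurs.
\begin{enumerate}
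\item For some $\alpha$, $\sigma(\alpha)B(g_\alpha)=\beta(\alpha)$.
Lemma~\ref{lem:quad} and (\ref{eq:prod}) give the required bound.
\item For all $\alpha$, $\sigma(\alpha)B(g_\alpha)<\beta(\alpha)$. At
$\alpha=t^{-7}$ we have $A(g_\alpha)\le t^{-7}$, so
Lemma~\ref{lem:quad} with $\beta=\sigma=0$ gives $R\le t^{-5/2}$.
\item For all $\alpha$, $\sigma(\alpha)B(g_\alpha)>\beta(\alpha)$.
Evaluate $\beta$ and $\sigma$ at $\alpha_1$, and let
\[
g=\nu g_{\alpha_1}+(1-\nu)g_\circ,\qquad
\nu=\frac\beta{\sigma B(g_{\alpha_1})}<1.
\]
Concavity gives $\sigma B(g)\ge\beta$, and (\ref{eq:AB}) gives
$A(g)\le7\beta$. Lemma~\ref{lem:quad}, with $4\beta$ and $4\sigma$,
yields $R\le O(\sigma\beta)+t^{-5/2}$. Here $x\to\infty$ in
(\ref{eq:prod}), because $\alpha_1L\ge\frac12\min\{\ln q,L\}$. Hence
$R=o(q/(t^2L^2))$.
\end{enumerate}
The upper bound holds in each case.
\end{IEEEproof}

The two factors of $L$ have different origins. The alphabet must be
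spread over about $L$ scales of probability, so only about $q/L$
symbols are common, and an innocent user matches a common symbol with
probability of order $L/q$. In addition, the pirates can keep their
advantage over an innocent user down to order $1/(tL)$ by choosing
rare symbols.

\begin{corollary}
As $t\to\infty$, uniformly for $2\le q\le\ln t\,(\ln\ln t)^4$,
\[
C(t,2)\le C(t,q)\le O\big((\ln\ln t)^4\big)\,C(t,2).
\]
\end{corollary}

\begin{IEEEproof}
Under (\ref{eq:mark}), unused symbols do not help the pirates, so
$C(t,q)$ is nondecreasing in $q$. Compare Theorem~\ref{thm:bin} with
Theorem~\ref{thm:q} at $q=\lceil\ln t\,(\ln\ln t)^4\rceil$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
We found the leading term of the MD fingerprinting capacity for large
coalitions, on the binary alphabet and on alphabets with
$\ln t\,(\ln\ln t)^4\le q=o(t)$ in the restricted digit model. In both
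regimes a biased random code meets the bound given by the scapegoat
attack, so no further structure in the code can improve the leading
constant. We have not determined the constant for fixed $q\ge3$, or
the exact behaviour for $q$ near $\ln t$. The exact capacity for a
given $t$ also remains open. In particular, our results do not decide
whether the two-pirate rate of \cite{LSE} is optimal.

\appendices
\section{Choice of the Key and of the Set $\mathcal S$}\label{app:reg}
Let $\epsilon_n\to0$ be the misidentification probabilities. List the
rational memoryless attacks as $V_1,V_2,\dots$ For a given key, let
$\pi_i$ be the error probability when a uniformly random ordered tuple
of $t$ distinct users applies $V_i$. The average of
$\sum_i2^{-i}\pi_i$ over keys is at most $\epsilon_n$. We can
therefore fix a key with $\pi_i\le2^i\epsilon_n$ for all $i$.

We next use the pinning argument of \cite{Mon,RT}. Let $\mathbf X$ be
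the word of a uniformly random user, and let $\mathbf J=(J_1,J_2,\dots)$
be independent uniform positions. The entropies
$H(X_{J_{m+1}}|X_{J_1},\dots,X_{J_m},\mathbf J)$ lie in $[0,\ln q]$.
Their successive decrements are
\[
I(X_{J_{m+1}};X_{J_{m+2}}\mid X_{J_1},\dots,X_{J_m},\mathbf J).
\]
For any integer $d\ge1$, some $0\le m<d$ makes this at most
$(\ln q)/d$. The symbols in positions $J_1,\dots,J_m$ divide the users
into at most $q^d$ cells. Cells with fewer than $M/(2q^d)$ users have
total probability at most $1/2$. Hence some choice of positions has a
cell $\mathcal S$ with
\begin{equation}\label{eq:pin}
|\mathcal S|\ge\frac M{2q^d},\qquad
\frac1{n^2}\sum_{j,j'}I_{\mathcal S}(X_j;X_{j'})\le\frac{2\ln q}d,
\end{equation}
where $I_{\mathcal S}$ refers to a uniform user in $\mathcal S$. Let
$d\to\infty$ so slowly that $d=o(n)$ and $q^{td}\epsilon_n\to0$.

Independent uniform members $U_1,\dots,U_t$ of $\mathcal S$ are
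distinct with probability $1-o(1)$. Their error probability under
$V_i$ is at most $(2q^d)^t2^i\epsilon_n+o(1)$. This proves
property~1).

The mutual information between the pirates' columns in positions $j$
and $j'$ is $tI_{\mathcal S}(X_j;X_{j'})$. For $j\ne j'$, data
processing and Pinsker's inequality bound the covariance of the two
agreement indicators by $(tI_{\mathcal S}(X_j;X_{j'})/2)^{1/2}$. By
(\ref{eq:pin}) and Jensen's inequality, the variance in property~2) is
at most $1/n+(t\ln q/d)^{1/2}=o(1)$.

\section{The Boundary Term in (\ref{eq:parts})}\label{app:bdry}
Let $\tau_*=L^3\tau=q/(tL)$. Then $\tau_*\to0$ and
$t\tau_*/\theta=O(1)$. Fix a symbol $a$ and the other weights, and
suppose that their sum $\Gamma$ is at least $\theta$. For
$\gamma\in[\tau_*,2\tau_*]$ and every $\kk$ with $k_a\ge1$,
\[
\frac{\Pr(\kk\mid\gamma_a=\gamma)}{\Pr(\kk\mid\gamma_a=\tau)}
=\Big(\frac\gamma\tau\Big)^{k_a}
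\Big(\frac{\Gamma+\tau}{\Gamma+\gamma}\Big)^t
\ge L^3e^{-2t\tau_*/\theta}=\Omega(L^3).
\]
The pirates can output $a$ only if $k_a\ge1$. So the value of $G_a$ at
$\tau$ is at most $O(L^{-3})$ times its value at $\gamma$. The
interval $[\tau_*,2\tau_*]$ has $\rho$-measure $\Omega(1/N)$, while
$\tau\rho(\tau)=O(1/N)$. Integrate over this interval and over the
other weights, using $G_a\le1$ when $\Gamma<\theta$. Since
$\sum_aG_a=1$,
\[
\Delta\le O(L^{-3})\sum_a\E G_a+O(q\varepsilon/N)=o(1/L)=o(\alpha).
\]

\section{Proof of (\ref{eq:AB})}\label{app:power}
Fix a count vector $\kk$ with sum $t$. Sums below are over the symbols
that occur in $\kk$, and all error terms are uniform in $\kk$ and
$\alpha$. Write $r(i)=(1+i)^\alpha-1$, which is concave with $r(0)=0$.
For the attack (\ref{eq:power}), put
\begin{gather*}
p_a=k_a/t,\qquad p_*=\max_ap_a,\qquad f_a=f(k_a),\qquad F=\sum_af_a,\\
d_a=f(k_a)-f(k_a-1),\qquad F_a=F-d_a,\qquad
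z_a=g(a|\kk-\ee_a)=\frac{f_a-d_a}{F_a}.
\end{gather*}
Then $z_a\le f_a/F$, so $\sum_az_a\le1$. The bracket in (\ref{eq:Ak})
equals $f_ad_b/(FF_b)+d_a(F-f_a)/(FF_a)$. Summing gives
\begin{equation}\label{eq:A1}
(t-1)A_\kk=\sum_a\frac{k_ad_a}{F_a}\sum_{b\ne a}(1-p_a+p_b)\frac{f_b}F
\le(1+p_*)\sum_a\frac{k_ad_a}{F_a}(1-z_a).
\end{equation}
When $X_1=a$, we have $\phi(a)-\phi(b)\ge1-p_a$ for all $b\ne a$.
Writing the variance as a sum over pairs of outputs gives
\begin{equation}\label{eq:B1}
B_\kk\ge\sum_ap_az_a(1-z_a)(1-p_a)^2.
\end{equation}
Finally, $i(r(i)-r(i-1))\le\alpha i^\alpha=\alpha(r(i-1)+1)$ for
$i\ge1$. It follows that
\begin{equation}\label{eq:d}
k_ad_a\le e^{\lambda/t}\big[(\lambda p_a+\alpha)f(k_a-1)
+\alpha e^{\lambda(k_a-1)/t}\big].
\end{equation}

\subsection{The attack $g_\circ$}
Subadditivity of $r$ gives $F_a\ge r(t-1)=q$. By (\ref{eq:d}),
$\sum_ak_ad_a/F_a\le\alpha_1(\sum_az_a+1)\le2\alpha_1$. The first
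inequality in (\ref{eq:AB}) now follows from (\ref{eq:A1}).

\subsection{The attacks $g_\alpha$}
Here $\ln^2q\le\lambda\le\min\{64\ln^2t,\,q/\alpha\}$. Put
$T=e^{\alpha L'}-1=(t/(qL))^\alpha-1$. Then $\alpha\le T\le r(t/q)$.
Some symbol occurs at least $t/q$ times, so
\begin{equation}\label{eq:F}
F\ge r(t/q)e^{\lambda p_*}.
\end{equation}
Also $d_a\le(\lambda/t)f_a+r(1)e^{\lambda p_a}$. Since
$(e^{\alpha v}-1)/v$ increases in $v$, we have $r(1)/r(t/q)\le1/L$.
Hence $d_a/F\le\lambda/t+1/L$, and $F_a=(1-o(1))F$.

Call $a$ \emph{small} if $\lambda p_a<1$. For a small symbol,
$e^{\lambda p_a}\le1+2\lambda p_a$. For any other symbol,
$k_a\ge t/\lambda\ge3$, so $\alpha\le r(k_a-1)$ and (\ref{eq:d}) gives
$k_ad_a\le3e^{\lambda/t}\lambda p_af(k_a-1)$. Thus (\ref{eq:A1})
yields
\begin{equation}\label{eq:A2}
(t-1)A_\kk\le(1+o(1))\,S_1+7\lambda S_2,
\end{equation}
where
\[
S_1=(1+p_*)\,\alpha\Big(\sum_{a\text{ small}}z_a+\frac{q+2\lambda}F\Big),
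\qquad S_2=\sum_ap_az_a(1-z_a).
\]

We first bound $S_2$. If $p_*\le2/3$, then $S_2\le9B_\kk$ by
(\ref{eq:B1}). If $p_*>2/3$, the most frequent symbol has
$1-z_a=(F-f_a)/F_a\le2qe^{-\lambda/3}$, and every other symbol has
$z_a\le e^{-\lambda/3}$. Since
$e^{-\lambda/3}=(\alpha/q)^{\sqrt\lambda/3}$ and $\lambda\le q/\alpha$,
we then have $\lambda S_2=o(\alpha)$. In both cases
\begin{equation}\label{eq:S2}
7\lambda S_2\le63\lambda B_\kk+o(\alpha).
\end{equation}

To bound $S_1$, let $\zeta=2/\sqrt\lambda=o(1)$, so that
$e^{-\lambda\zeta}=(\alpha/q)^2$. Suppose that $p_*\ge\zeta$. Each
small symbol then has $z_a\le e(\alpha/q)^2$, and (\ref{eq:F}) gives
$F\ge q^2/\alpha$. Thus $S_1=O(\alpha/q)$.

Suppose instead that $p_*<\zeta$. The symbols with $k_a<t/(qL)$ have
total $p$-mass at most $1/L$. At most $\zeta^{-1/2}$ symbols have
$z_a>\sqrt\zeta$, and their total $p$-mass is at most $\sqrt\zeta$.
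Every remaining symbol has $z_a\ge(k_a^\alpha-1)/F\ge T/F$. By
(\ref{eq:B1}),
\[
B_\kk\ge\big(1-1/L-\sqrt\zeta\big)\big(1-\sqrt\zeta\big)(1-\zeta)^2\,
\frac TF=(1-o(1))\frac TF.
\]
Using $\alpha\le T$, we obtain in both cases
\begin{equation}\label{eq:S1}
S_1\le(1+o(1))\Big[\alpha+\Big(\frac{\alpha q}T+2\lambda\Big)B_\kk\Big].
\end{equation}
Substitute (\ref{eq:S2}) and (\ref{eq:S1}) into (\ref{eq:A2}) and
average over $\kk$. This proves the second inequality in
(\ref{eq:AB}).

\end{document}
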